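\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\def\gen{{\rm Gen}}
\def\tr{{\rm tr}\,}
\def\one{\mathbf{1}}
\def\ii{\mathrm{i}}
\def\bx{\bar x}
\def\bz{\bar z}

\begin{document}

\begin{center}
{\bf\large The Solvable Binary Grammars and\\[3pt]
an Elliptic Refinement of Peaks and Double Descents}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.}
Fu found a grammar in four variables for the exterior peaks and proper double
descents of permutations, and computed its generating function by the
grammatical calculus. Her grammar is binary, in that each variable is replaced
by a product of two variables, and it is strongly connected. We determine all
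such grammars, in any number of variables, whose generating functions satisfy
linear differential equations of bounded order with meromorphic coefficients.
This condition covers algebraic expressions in exponential and elliptic
functions, as well as their powers, logarithms and integrals. There are exactly
eighteen such grammars. Sixteen of them have meromorphic generating functions,
and this happens precisely when the means and covariances of the associated
statistics are eventually polynomials in $n$. The list contains a grammar in
six variables that specializes both to Fu's grammar and to the Schett--Dumont
grammar for the Jacobi elliptic functions. We interpret it on permutations and
express its generating function through two elliptic functions with different
moduli.

\section{Introduction}

Our aim is to find out which grammars for permutations have generating
functions in closed form.

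Following Chen \cite{Chen-1993}, a {\it context-free grammar} $G$ on a finite
set $V$ of commuting variables assigns a polynomial $G(x)$ to each $x\in V$.
Its {\it formal derivative} is the derivation $D$ with $D(x)=G(x)$, and we write
\[
\gen(f,t)=\sum_{n\ge0}D^n(f)\frac{t^n}{n!}.
\]
The variables that occur in $G(x)$ are the {\it children} of $x$, and $x$ is a
{\it parent} of each of them. We call $G$ {\it strongly connected} if every
variable is a descendant of every variable. We call $G$ {\it binary} if every
$G(x)$ is a product of two variables, possibly equal. Binary grammars arise
from labeling the $n+1$ positions of a permutation on $[n]$, because inserting
$n+1$ turns one position into two.

Let $P_n(i,j)$ count the permutations $\pi$ on $[n]$ with $i$ exterior peaks
and $j$ proper double descents. Here an exterior peak is an index $k<n$ with
$\pi_{k-1}<\pi_k>\pi_{k+1}$, where $\pi_0=0$, and a proper double descent is a
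decreasing triple of adjacent entries.

\begin{thm}[Fu \cite{Fu-2018}]\label{thm-fu}
For the grammar $x\to xy$, $y\to xz$, $z\to zw$, $w\to xz$, we have
$D^n(z)=\sum_{i,j}P_n(i,j)x^iy^jz^{i+1}w^{n-2i-j}$ and
\begin{equation}\label{eq-fu}
\gen(z,t)=\frac{z\,e^{(w-y)t/2}}
{\cosh(\delta t/2)-\frac{w+y}{\delta}\sinh(\delta t/2)},
\qquad \delta=\sqrt{(w+y)^2-4xz}.
\end{equation}
\end{thm}

Several other strongly connected binary grammars are known to have explicit
generating functions. Among them are Dumont's grammar for the Eulerian
polynomials \cite{Dumont-1996}, the peak grammar of Ma \cite{Ma-2012} and of
Chen and Fu \cite{Chen-Fu-2017}, the Schett--Dumont grammar for the Jacobi
elliptic functions \cite{Dumont-1979}, and the grammar for the Dixon elliptic
functions studied by Conrad and Flajolet \cite{Conrad-2006}. Each computation
rests on polynomials annihilated by $D$, such as $w-y$ and $\delta^2$ above,
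and these are found one grammar at a time; see Chen's survey \cite{Chen-2026}.

We adopt a broad notion of closed form. Let $\mathcal M$ be the field of
meromorphic functions on the complex $t$-plane. We call $G$ {\it solvable} if
there is an integer $N$ such that, for a dense set of positive values of the
variables, each series $\gen(x,t)$, $x\in V$, satisfies a nontrivial
homogeneous linear differential equation of order at most $N$ over
$\mathcal M$. The solutions of linear differential equations over $\mathcal M$
form a ring closed under integration. This ring contains the D-finite
functions, the functions algebraic over $\mathcal M$, and the logarithms and
arbitrary powers of the latter. Thus any fixed formulas that are polynomials in
such functions show a grammar to be solvable.

\begin{thm}\label{thm-main}
A strongly connected binary grammar is solvable if and only if, up to renaming
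the variables, it is one of the eighteen grammars in Table \ref{table}.
\end{thm}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{l|l|l}
 & Rules & Obtained from\\ \hline
$G_1$ & $x\to\bx y,\ \bx\to xy,\ y\to x\bz,\ z\to\bz w,\ \bz\to zw,\ w\to\bx z$ &\\
$G_2$ & $x\to xy,\ \bx\to\bx y,\ y\to x\bz,\ z\to zw,\ \bz\to\bz w,\ w\to\bx z$ &\\
$G_3$ & $x_i\to x_{i-1}x_{i+1}\quad(i\in\mathbb Z/6\mathbb Z)$ &\\
$G_4$ & $x\to yw,\ y\to xz,\ z\to yw,\ w\to xz$ &\\
$G_5$ & $x\to yz,\ y\to xz,\ z\to xw,\ w\to xz$ &\\
$G_6$ & $x\to yz,\ y\to xw,\ z\to xz,\ w\to xw$ &\\ \hline
$G_7$ & $x\to\bx y,\ \bx\to xy,\ y\to xz,\ z\to zw,\ w\to\bx z$ & $G_1$, $\bz=z$\\
$G_8$ & $x\to xy,\ \bx\to\bx y,\ y\to xz,\ z\to zw,\ w\to\bx z$ & $G_2$, $\bz=z$\\
$G_9$ & $x\to xy,\ y\to xz,\ z\to zw,\ w\to xz$ \ (Fu) & $G_7$, $\bx=x$\\
$G_{10}$ & $x\to y^2,\ y\to xz,\ z\to yw,\ w\to z^2$ & $G_3$, $x_{-i}=x_i$\\
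$G_{11}$ & $x\to yz,\ y\to xz,\ z\to xy$ \ (Schett--Dumont) & $G_3$, $x_{i+3}=x_i$\\
$G_{12}$ & $x\to xy,\ y\to xz,\ z\to yz$ & $G_9$, $w=y$\\
$G_{13}$ & $x\to yz,\ y\to xz,\ z\to xz$ & $G_6$, $w=z$\\
$G_{14}$ & $x\to y^2,\ y\to xz,\ z\to y^2$ & $G_4$, $w=y$\\
$G_{15}$ & $x\to y^2,\ y\to x^2$ \ (Dixon) & $G_{14}$, $z=x$\\
$G_{16}$ & $x\to xy,\ y\to x^2$ \ (peaks) & $G_{12}$, $z=x$\\
$G_{17}$ & $x\to xy,\ y\to xy$ \ (Eulerian) & $G_9$, $w=x$, $z=y$\\
$G_{18}$ & $x\to x^2$ & $G_{17}$, $y=x$
\end{tabular}
\caption{The solvable strongly connected binary grammars.}\label{table}
\end{table}

In particular, no such grammar with seven or more variables is solvable. The
proof also gives a probabilistic criterion. For a binary grammar the
coefficients of $D^n(x)$ sum to $n!$, so $D^n(x)/n!$ defines a probability
distribution on exponent vectors. Its first two moments decide whether the
whole generating function is meromorphic.

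\begin{thm}\label{thm-moments}
For a strongly connected binary grammar $G$, the following are equivalent.
\begin{itemize}
\item[\rm(a)] Every $\gen(x,t)$ is meromorphic on $\mathbb C$, for all complex
values of the variables.
\item[\rm(b)] For every $x\in V$, the means and covariances of the distribution
$D^n(x)/n!$ are polynomials in $n$ for large $n$.
\item[\rm(c)] $G$ is one of the sixteen grammars in Table \ref{table} other
than $G_2$ and $G_8$.
\end{itemize}
\end{thm}

Coefficients and longer rules give no further meromorphic cases.

\begin{cor}\label{cor-long}
Let $G$ be a strongly connected grammar in which every $G(x)$ is a monomial of
degree at least two with a positive coefficient. Then $G$ has property
{\rm(a)} if and only if it becomes one of these sixteen grammars after
rescaling the variables.
\end{cor}

The grammar $G_1$, which we have not met in the literature, reduces both to
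Fu's grammar and to the Schett--Dumont grammar. It leads to an elliptic
refinement of Theorem \ref{thm-fu}, stated as Theorems \ref{thm-label} and
\ref{thm-G1}.

The closest earlier work concerns P\'olya urns. Flajolet, Gabarr\'o and Pekari
\cite{FGP-2005} found the six elliptic cases among balanced two-color urns with
subtraction. Flajolet, Dumas and Puyhaubert \cite{FDP-2006} identified balanced
urns with monomial differential systems, and solved the two-color case by
inverting Abelian integrals. In their language, a binary grammar is an urn with
any number of colors in which the drawn ball is replaced by two balls. For
general homogeneous quadratic systems in three variables, Guillot
\cite{Guillot-2018} has begun the classification of those with single-valued
solutions. We borrow two classical tools: the method of Kovalevskaya and
Lyapunov of varying a particular solution (see \cite{Guillot-2018}), and the
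polynomial of a directed graph due to Hoffman and McAndrew \cite{Hoffman-1965}.

Section \ref{sec-label} gives the labeling of permutations for $G_1$. In
Section \ref{sec-gf} we solve the eighteen grammars. In Section
\ref{sec-matrix} we turn solvability into conditions on the matrix of the
grammar, and in Section \ref{sec-class} we find all matrices that meet these
conditions.

\section{A Refined Labeling of Permutations}\label{sec-label}

In this section, $D$ is the formal derivative of $G_1$. The first few values of
$D^n(z)$ are
\begin{align*}
D(z)&=\bz w,\\
D^2(z)&=zw^2+\bx z\bz,\\
D^3(z)&=\bz w^3+3\bx z^2w+\bx\bz^2w+xyz\bz.
\end{align*}

We represent a permutation $\pi$ on $[n]$ by its increasing binary tree
\cite{Stanley-2012}. The root is the least entry, and the two subtrees are
built in the same way from the entries to its left and to its right. The $n+1$
positions of $\pi$ correspond to the vacant places for a child. The {\it spine}
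consists of the root and its successive right children, that is, of the
right-to-left minima. Off the spine, the leaves correspond to the exterior
peaks, and the vertices with only a left child correspond to the proper double
descents.

Let $v_0$ be a leaf off the spine, with successive ancestors $v_1,v_2,\ldots$.
The {\it branch} of $v_0$ is the path $v_0v_1\cdots v_k$, where $k\ge1$ is the
least index such that $v_k$ is on the spine or has a child smaller than
$v_{k-1}$. We label the vacant places as follows.
\begin{itemize}
\item At a leaf off the spine, the left place gets $x$ or $\bx$ according as
its branch has an even or odd number of left edges. The right place gets $z$ or
$\bz$ according as its branch has an even or odd number of right edges.
\item The right place at the end of the spine gets $z$ or $\bz$ according as
the spine has an even or odd number of vertices.
\item All other right places get $y$, and all other left places get $w$.
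\end{itemize}
The weight ${\rm wt}(\pi)$ is the product of the labels. If $\pi$ has $i$
exterior peaks and $j$ proper double descents, then erasing the bars gives the
weight $x^iy^jz^{i+1}w^{n-2i-j}$ of Theorem \ref{thm-fu}.

For example, $\pi=5736142$ has spine $1,2$. Its three branches are $7,5,3,1$,
then $6,3$, and $4,2$. They contribute $x\bz$, $x\bz$ and $\bx z$, and
${\rm wt}(\pi)=x^2\bx z^2\bz^2w$.

\begin{thm}\label{thm-label}
For $n\ge0$, we have $D^n(z)=\sum_\pi{\rm wt}(\pi)$, where $\pi$ ranges over
the permutations on $[n]$.
\end{thm}

\begin{proof}
The empty permutation has weight $z$. By induction, it suffices to show that
attaching $n+1$ at a vacant place changes the weight by applying the rule of
$G_1$ to the label of that place. Since $n+1$ is the largest entry, a leaf that
remains a leaf keeps its branch.

\smallskip\noindent Case 1: The place belongs to a leaf $v$ off the spine. The
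branch of $n+1$ is the old branch of $v$ with one more edge. If this is a left
edge, then the parity of the left edges changes, that of the right edges does
not, and the right place of $v$ now has label $y$. This is the rule
$x\to\bx y$ or $\bx\to xy$. In the same way, a right edge gives $z\to\bz w$ or
$\bz\to zw$.

\smallskip\noindent Case 2: The place is the right place at the end of the
spine. The spine gains a vertex, whose left place has label $w$. This is again
$z\to\bz w$ or $\bz\to zw$.

\smallskip\noindent Case 3: The place has label $y$ or $w$. Then $n+1$ is a
leaf off the spine, and its branch is a single right edge or a single left
edge, respectively. This is the rule $y\to x\bz$ or $w\to\bx z$.
\end{proof}

\section{The Generating Functions}\label{sec-gf}

We abbreviate $\gen(f,t)$ to $\gen(f)$. The map $f\mapsto\gen(f)$ is a ring
homomorphism, and $\gen(f)'=\gen(D(f))$. We call $f$ a {\it constant} if
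$D(f)=0$.

We use the following classical fact \cite[Chapter 20]{WW}. If $F$ is analytic
near $0$ and $F'^2$ is a polynomial in $F$ of degree at most four, then $F$ is
elliptic, rational in an exponential, or rational. In particular, $F$ is
meromorphic on $\mathbb C$.

\begin{thm}\label{thm-G1}
For each sign $\pm$, put
\[
a_\pm=(\bx\pm x)(z+\bz),\quad b_\pm=(\bx\mp x)(z-\bz),\quad
c_\pm=(w\pm y)^2-a_\pm+b_\pm,
\]
and let $E_\pm(t)$ be the solution of $4E''=2a_\pm E^3+c_\pm E$ with $E(0)=1$
and $E'(0)=(w\pm y)/2$. Then
\begin{equation}\label{eq-E}
4E_\pm'^2=a_\pm E_\pm^4+c_\pm E_\pm^2-b_\pm,
\end{equation}
and for the grammar $G_1$ we have
\begin{equation}\label{eq-G1}
\gen(z,t)=\frac{z+\bz}{2}\,E_+(t)E_-(t)+\frac{z-\bz}{2E_+(t)E_-(t)}.
\end{equation}
All six generating functions of $G_1$ are meromorphic on $\mathbb C$.
\end{thm}

\begin{proof}
Fix a sign, drop the subscript, and let $s=w\pm y$. The rules give
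\[
D(a)=sa,\qquad D(b)=-sb,\qquad D(s)=(a+b)/2,
\]
so $c=s^2-a+b$ is a constant. Define $E=\exp\bigl(\frac12\int_0^t\gen(s)\bigr)$.
Then $\gen(a)=aE^2$, $\gen(b)=bE^{-2}$ and $\gen(s)=2E'/E$. Applying $\gen$ to
$s^2=a+c-b$ gives \eqref{eq-E}. Moreover,
$4E''=E\,\gen(s^2+a+b)=E(2aE^2+c)$, so $E$ is the function in the statement.

Now $\gen(w)$ and $\gen(y)$ are the logarithmic derivatives of $E_+E_-$ and
$E_+/E_-$. Since $D(z\pm\bz)=\pm w(z\pm\bz)$ and
$D(\bx\pm x)=\pm y(\bx\pm x)$, we get
\[
\gen(z\pm\bz)=(z\pm\bz)(E_+E_-)^{\pm1},\qquad
\gen(\bx\pm x)=(\bx\pm x)(E_+/E_-)^{\pm1}.
\]
This proves \eqref{eq-G1}. The last assertion follows from \eqref{eq-E}.
\end{proof}

For generic values, $E_+$ and $E_-$ are Jacobi elliptic functions with
different moduli, up to shifts and scalings. When $\bx=x$ and $\bz=z$, we have
$a_-=b_\pm=0$. Then $E_-=e^{(w-y)t/2}$ and $1/E_+$ is the denominator in
\eqref{eq-fu}, so \eqref{eq-G1} becomes Fu's formula. When $z=x$, $\bz=\bx$ and
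$w=y$, the grammar $G_1$ becomes the Schett--Dumont grammar.

\begin{thm}\label{thm-suff}
All grammars in Table \ref{table} are solvable, and those other than $G_2$ and
$G_8$ have property {\rm(a)} of Theorem \ref{thm-moments}.
\end{thm}

\begin{proof}
The identifications in the last column of the table commute with $D$, so they
merely specialize the generating functions. A meromorphic function satisfies a
first order linear equation over $\mathcal M$. Hence it remains to treat
$G_2,\ldots,G_6$.

\smallskip\noindent The grammar $G_2$. Let the variables be positive, and put
$s=y+w$ and $m=x\bz+\bx z$. Then $D(s)=m$ and $D(m)=sm$, and
$\beta=x\bz/m$, $\kappa=y-\beta s$ and $\delta^2=s^2-2m$ are constants. The
function $E=\exp\bigl(\frac12\int_0^t\gen(s)\bigr)$ satisfies
$4(1/E)''=\delta^2/E$, so
\[
1/E=\cosh(\delta t/2)-s\,\delta^{-1}\sinh(\delta t/2).
\]
Thus $\gen(s)=2E'/E$, $\gen(y)=\kappa+\beta\,\gen(s)$ and $\gen(w)$ are
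meromorphic. The other four series have logarithmic derivative $\gen(y)$ or
$\gen(w)$, so they satisfy first order equations over $\mathcal M$. For
instance, $\gen(x)=xe^{\kappa t}E^{2\beta}$.

\smallskip\noindent The grammar $G_3$. This is a form of the three-wave system
of nonlinear optics \cite{ABDP-1962}. Put $m_i=x_ix_{i+3}$, $P=x_0x_2x_4$ and
$Q=x_1x_3x_5$. Then
\[
D(m_i)=P+Q,\qquad D(P)=D(Q)=m_0m_1+m_1m_2+m_2m_0.
\]
With $m=(m_0+m_1+m_2)/3$, the elements $c_i=m_i-m$ and $P-Q$ are constants, and
\[
D(m)^2=(P-Q)^2+4(m+c_0)(m+c_1)(m+c_2),\qquad D^2(x_i)=(2m-c_i)x_i.
\]
As $c_0+c_1+c_2=0$, the function $\gen(m)$ is a shifted Weierstrass function,
possibly degenerate or constant. Hence $\gen(x_i)$ satisfies Lam\'e's equation
$F''=(2\gen(m)-c_i)F$. At any pole $t_0$, the function $\gen(m)$ is even in
$\tau=t-t_0$ with leading term $\tau^{-2}$. The equation therefore has two
solutions of the forms $\tau^{-1}+\cdots$ and $\tau^2+\cdots$, which are odd
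and even Laurent series. So all its solutions are meromorphic on $\mathbb C$.

\smallskip\noindent The grammar $G_4$. Here $\alpha=(x-z)^2/4$ and
$\beta=(y-w)^2/4$ are constants. For $f=(x+z-y-w)/2$ and $g=(x+z+y+w)/2$, we
have
\[
D(f)=\alpha-\beta-fg,\qquad D(g)=(f^2+g^2)/2-\alpha-\beta.
\]
It follows that $h=fg^2+f^3/3-2(\alpha-\beta)g-2(\alpha+\beta)f$ is a constant,
and
\[
D(f)^2=(\alpha-\beta)^2+hf+2(\alpha+\beta)f^2-f^4/3.
\]
So $\gen(f)$ is meromorphic. If it is not identically zero, the formula for
$D(f)$ shows that $\gen(g)$ is meromorphic. Otherwise $\gen(g)'$ is a quadratic
polynomial in $\gen(g)$, with the same conclusion. The four variables are
linear combinations of $f$, $g$ and the constants $x-z$ and $y-w$.

\smallskip\noindent The grammar $G_5$. The elements $\alpha=x^2-y^2$,
$\beta=z^2-w^2$ and $\kappa=w-y$ are constants. For $f=x\pm y$, we have
$D(f)=\pm zf$ and $f^2-\alpha=\pm2yf$. Hence
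\[
D(f)^2=\bigl((f^2-\alpha)/2\pm\kappa f\bigr)^2+\beta f^2.
\]
So $\gen(x)$ and $\gen(y)$ are meromorphic. The symmetry
$(x,y)\leftrightarrow(z,w)$ gives the rest.

\smallskip\noindent The grammar $G_6$. Here $\kappa=y-w$ is a constant. With
$E=\exp\int_0^t\gen(x)$, we have $\gen(z)=zE$, $\gen(w)=wE$ and
$\gen(y)=\kappa+wE$. Multiplying $\gen(x)'=zE(\kappa+wE)$ by $2\gen(x)=2E'/E$
and integrating, we obtain
\[
E'^2=E^2\bigl(x^2+2\kappa z(E-1)+zw(E^2-1)\bigr).
\]
So $E$ is meromorphic, and so are the four generating functions.
\end{proof}

\section{The Matrix of a Solvable Grammar}\label{sec-matrix}

Let $G$ be a strongly connected binary grammar on $x_1,\ldots,x_d$. Let
$M_{ij}$ be the exponent of $x_j$ in $G(x_i)$, and put $A=M-I$. Products and
exponentials of column vectors are taken entrywise, and $\one$ is the all-ones
vector. We have $M\one=2\cdot\one$. By the Perron--Frobenius theorem, $2$ is a
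simple eigenvalue, all eigenvalues have modulus at most $2$, and there is a
positive row vector $p$ with
\[
pM=2p,\qquad p\one=1.
\]

Let $X(t;a)$ be the vector of the series $\gen(x_i,t)$ at $x=a$. It is the
solution of the system $X_i'=\prod_jX_j^{M_{ij}}$ with $X(0)=a$. For $a=\one$,
every component is $1/(1-t)$. Let $\gamma$ be the loop $t=1-e^{-s}$, where $s$
runs along the segment from $0$ to $2\pi\ii$.

By analytic dependence on initial values, $X(t;a)$ can be continued along
$\gamma$ for $a$ near $\one$. The result is another solution $X(t;\Phi(a))$.
The map $\Phi$ is holomorphic, fixes $\one$, and is locally invertible, as we
see by reversing the loop. It commutes with the local flow, since continuation
commutes with small translations of $t$.

Write $a=e^\xi$ and $X_i=e^{s+\eta_i}$. The system becomes
\begin{equation}\label{eq-eta}
\frac{d\eta}{ds}=e^{A\eta}-\one,\qquad \eta(0)=\xi,
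\end{equation}
and $\Phi^m(e^\xi)=e^{\eta(2\pi\ii m)}$ for $\xi$ near $0$.

\begin{lem}\label{lem-period}
If $G$ is solvable, then there is an integer $m\ge1$ such that
$A\eta(2\pi\ii m)=A\xi$ for all $\xi$ near $0$.
\end{lem}

\begin{proof}
Let $K$ be the field of germs of meromorphic functions at
$\one\in\mathbb C^d$. Then $D$ acts on $K$, and $\sigma(F)=F\circ\Phi$ is an
automorphism of $K$ that commutes with $D$.

Fix $i$. For a dense set of real $a$ near $\one$, the germs
$X_i(t;\Phi^j(a))$, $0\le j\le N$, satisfy the same linear equation of order at
most $N$, because its coefficients are single-valued. So their Wronskian
vanishes. By continuity and the identity theorem,
$\det(D^r\sigma^jx_i)_{0\le r,j\le N}=0$ in $K$. Hence
$\sum_jc_j\sigma^jx_i=0$ for some $c_j\in K$, not all zero, with $D(c_j)=0$.

Applying all powers of $D$, we get $\sum_jc_j(a)X_i(t;\Phi^j(a))=0$ for generic
$a$ near $\one$. Continue this identity $k$ times along $\gamma$ and set $t=0$.
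This gives
\[
\sum_jc_j\,\sigma^{j+k}x_i=0\qquad(k\ge0).
\]
Thus each sequence $(\sigma^kx_i)_{k\ge0}$ satisfies a linear recurrence. The
characteristic roots lie in the algebraic closure $\overline K$, and they are
constants for the extension of $D$ to $\overline K$.

The nonzero roots, for all $i$ together, generate a finitely generated
multiplicative group. Choose $m$ such that the $m$-th powers in this group form
a free abelian group, with basis $\theta_1,\ldots,\theta_r$. Then there are
nonzero $F_i\in\overline K[T_0,T_1^{\pm1},\ldots,T_r^{\pm1}]$ such that
\[
\sigma^{mk}x_i=F_i(k,\theta_1^k,\ldots,\theta_r^k)\quad\text{for large }k.
\]
The sequences $k^e\theta^k$ with distinct pairs $(e,\theta)$ are linearly
independent. Therefore the rules of $G$ give the identities
\[
D(F_i)=\prod_jF_j^{M_{ij}},
\]
where $D$ acts only on the coefficients.

Fix one of $T_0,\ldots,T_r$, and let $b_i\ge0$ be the difference between its
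highest and lowest exponents in $F_i$. This difference is additive on products,
and $D$ does not increase it. So $Mb\le b$. Multiplying by $p$ gives
$2pb\le pb$, and hence $b=0$. Thus each $F_i$ has a single term, and
$D(F_i)/F_i$ lies in $\overline K$.

It follows that, for $u_i=D(x_i)/x_i$, the element $\sigma^{mk}u_i$ is the same
for all large $k$. Hence $\sigma^mu_i=u_i$. Since $u_i(e^\xi)=e^{(A\xi)_i}$,
the lemma follows by taking logarithms.
\end{proof}

We need this identity only up to order two. Let $H$ be the image of $A$, and
let $H_\mu=\{f\in H: Mf=\mu f\}$. For $\mu\ne1$, the space $H$ contains the
whole generalized eigenspace of $M$ for $\mu$.

\begin{lem}\label{lem-cond}
Suppose that $A\eta(2\pi\ii m)=A\xi+O(|\xi|^3)$ for some $m\ge1$. Then the
following hold.
\begin{itemize}
\item[\rm(C1)] The eigenvalues of $M$ lie in $\{0,\pm1,\pm2\}$. The Jordan
blocks have size at most two for the eigenvalue $1$, and size one for the other
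eigenvalues.
\item[\rm(C2)] Let $f\in H_\mu$ and $g\in H_\nu$, where $\mu+\nu\ne2$. Then
$\ell(fg)=0$ for every row vector $\ell$ with $\ell M=(\mu+\nu-1)\ell$.
\item[\rm(C3)] If $\ker A$ is spanned by a vector $g\in H$, then $g^2\in H$.
\end{itemize}
\end{lem}

\begin{proof}
The vector $v=A\eta$ satisfies $dv/ds=A(e^v-\one)$. Its initial value is an
arbitrary small vector of $H$, and $v(2\pi\ii m)=v(0)+O(|v(0)|^3)$. The linear
terms give $e^{2\pi\ii mA}=I$ on $H$. So $A$ is diagonalizable on $H$ with
rational eigenvalues. These are algebraic integers, hence integers, and (C1)
follows.

Now take $v(0)=\epsilon f+\epsilon'g$ with $f\in H_\mu$ and $g\in H_\nu$, and
put $\lambda=\mu+\nu-2$. The coefficient $h(s)\in H$ of $\epsilon\epsilon'$ in
$v(s)$ satisfies
\[
h'=Ah+e^{\lambda s}A(fg),\qquad h(0)=h(2\pi\ii m)=0.
\]
Let $q$ be the component of $A(fg)$ in $H_{\lambda+1}$. The same component of
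$h(s)$ is $se^{\lambda s}q$, so $q=0$. For $\ell$ as in (C2), we get
$\lambda\,\ell(fg)=\ell A(fg)=\ell q=0$, which proves (C2).

In the situation of (C3), take $f=g$ and $\lambda=0$. Then $A(g^2)$ lies in
$\bigoplus_{\mu\ne1}H_\mu=AH$. Hence $g^2\in H+\ker A=H$.
\end{proof}

\section{The Classification}\label{sec-class}

\begin{thm}\label{thm-nec}
A strongly connected binary grammar that satisfies {\rm(C1)}, {\rm(C2)} and
{\rm(C3)} appears in Table \ref{table}.
\end{thm}

We first fix some notation. We view $G$ as a directed graph with an arc from
each variable to each of its two children. A variable is {\it looped} if it is
its own child. For $d\ge2$ there is no rule $x\to x^2$, so $\tr M$ is the number
of looped variables. If $M$ has entries $0$ and $1$, then $\tr M^2$ is the
number of arcs whose reverse is also an arc, loops included. We write $\one_B$
for the indicator vector of a set $B$, and $e_j$ for a unit vector.

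The {\it sibling graph} is the undirected multigraph on $V$ that has, for each
variable, an edge joining its two children. A vector lies in $\ker M$ if and
only if it takes opposite values at the ends of every edge. So $\ker M$ has a
basis indexed by the bipartite components $B$ of the sibling graph. The basis
vector $a$ for $B$ equals $\pm1$ on the two sides of $B$ and $0$ elsewhere.
Since $a^2=\one_B$, condition (C2) gives
\begin{equation}\label{eq-B}
\ell\,\one_B=0\quad\text{whenever}\quad \ell M=-\ell.
\end{equation}
Also $M\one_B=2\cdot\one_{B'}$, where $B'$ is the nonempty set of parents of
$B$.

\medskip\noindent{\it Proof of Theorem \ref{thm-nec}.}
There are four cases, according to whether $-2$ and $0$ are eigenvalues of $M$.

If $-2$ is an eigenvalue, then by the Perron--Frobenius theorem $V$ splits into
sets $V_0$ and $V_1$ such that every arc goes from one to the other. Let
$\varepsilon=\one_{V_0}-\one_{V_1}$. Multiplication by $\varepsilon$ conjugates
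$M$ to $-M$. So the eigenvalue $1$, like $-1$, has only Jordan blocks of size
one, and $M$ is diagonalizable. The eigenspace for $-2$ is spanned by
$\varepsilon$, and $p\varepsilon=0$ gives $p\one_{V_0}=p\one_{V_1}=1/2$.

\medskip\noindent Case 1: $-2$ is an eigenvalue and $0$ is not. Then
$|V_0|=|V_1|$. For $j\in V_k$, we have $(M^2-I)e_j=6p_j\one_{V_k}$. This is an
integer vector, so $p_j\ge1/6$ and $d\le6$. The two nonzero blocks of $M$ have
even determinants, since their row sums are $2$. As $|\det M|=4$, both
determinants are $\pm2$. Also $\tr M^2=d+6$.

If $d=2$, we get $G_{15}$. If $d=4$, the determinant lets us write the rules of
$V_0$ as $x\to y^2$ and $z\to yw$. Then $\tr M^2=10$ says that
$M_{yx}+M_{wz}=3$. The rule $y\to x^2$ would contradict strong connectivity. So
$y\to xz$ and $w\to z^2$, which is $G_{10}$.

If $d=6$, then $p$ is uniform and all column sums are $2$. On each $V_k$, the
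sibling graph is then a union of odd cycles. Three loops would give determinant
$\pm8$, so it is a triangle, and $M$ has entries $0$ and $1$. Since
$\tr M^2=12$, the matrix $M$ is symmetric. Thus $G$ is a hexagon, which is
$G_3$.

\medskip\noindent Case 2: $-2$ and $0$ are both eigenvalues. Let $B$ be a
bipartite component of the sibling graph, say $B\subseteq V_0$, with sign
vector $a$. Since $\varepsilon\one_B=\one_B$, relation \eqref{eq-B} also holds
when $\ell M=\ell$. So $M\one_B$ is a combination of $\one$ and $\varepsilon$.
This forces $B'=V_1$, and hence $B=V_0$.

Apply (C2) with $f=a$ and the left eigenvector $(p_i\varepsilon_i)_i$ for $-2$.
We get $p(ag)=0$ whenever $Mg=-g$. Since $\varepsilon a=a$, the same holds
whenever $Mg=g$. For $j\in V_0$, write
\[
e_j=\alpha\one_{V_0}+\beta a+g,\qquad M^2g=g.
\]
We have $pa=pg=p(ag)=0$, so $\alpha=2p_j$ and $\beta=2p_ja_j$. The $j$-th entry
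of $(M^2-I)e_j=3\alpha\one_{V_0}-\beta a$ is therefore $4p_j$. It is an
integer, so $p_j\ge1/4$. Hence $V_0=\{x,z\}$, and every variable of $V_1$ is
replaced by $xz$.

If $|V_1|=1$, we get $G_{14}$. Otherwise $M^2$, which has rank one on the
vectors supported on $V_1$, annihilates a nonzero such vector. Since $M$ is
diagonalizable, $M$ annihilates it too. The above argument then applies to
$V_1$, and we get $G_4$.

\medskip\noindent Case 3: Neither $-2$ nor $0$ is an eigenvalue. By (C1), we
have $(M-I)^2(M+I)=3\cdot\one p$. So $p_j\ge1/3$ and $d\le3$. If $d=1$, we get
$G_{18}$. If $d=2$, then $\tr M=2\pm1$, so exactly one variable is looped, and
we get $G_{16}$.

If $d=3$, then $p$ is uniform and $|\det M|=2$. As in Case 1, the sibling graph
is a triangle, and $\tr M^2=6$ shows that $M$ is symmetric. So $G$ is a
triangle or a path with loops at both ends. These are $G_{11}$ and $G_{12}$.

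\medskip\noindent Case 4: $0$ is an eigenvalue and $-2$ is not. Let $B$ be a
bipartite component of the sibling graph. By \eqref{eq-B}, the vector
$\one_{B'}=\frac12M\one_B$ has no components for the eigenvalues $0$ and $-1$.
Hence
\[
(M-I)^2\one_{B'}=(p\one_{B'})\one.
\]
So $p\one_{B'}$ is a positive integer, which forces $B'=V$ and $B=V$. Thus the
sibling graph is connected and bipartite. Call its sides $L$ and $R$, with
$|L|\ge|R|$. Every variable has one child in each. The eigenvalue $0$ is
simple, and $d-2$ eigenvalues equal $\pm1$, so
\begin{equation}\label{eq-tr}
\tr M\equiv d\pmod 2,\qquad \tr M^2=d+2,\qquad \tr M^3=\tr M+6.
\end{equation}

By (C1), we have $M(M-I)^2(M+I)=6\cdot\one p$. So $6p_j$ is a positive integer,
which we call the {\it mass} of the variable $j$. Since $pa=0$, each of $L$ and
$R$ has total mass $3$. Since $pM=2p$, the parents of a variable have together
twice its mass. The sizes $|L|=3$ and $|R|=1$ are impossible, because a
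variable of mass $1$ would have a parent of mass $3$. Five possibilities
remain.

\smallskip\noindent Case 4.1: $|L|=|R|=1$. This is $G_{17}$.

\smallskip\noindent Case 4.2: $L=\{x,y\}$ and $R=\{z\}$, say with $z\to xz$.
Then $x$ must be a parent of $y$, so $x\to yz$. The trace is odd, so $y\to xz$.
This is $G_{13}$.

\smallskip\noindent Case 4.3: $L=\{x,y\}$ and $R=\{z,w\}$, where $x$ and $z$
have mass $2$. The grammar is determined by the parent sets of $y$ and of $w$,
each of which is $\{x\}$, $\{z\}$ or $\{y,w\}$. The two sets differ, since the
sibling graph is connected. Up to exchanging $L$ and $R$, the pair is one of
\[
(\{x\},\{z\}),\quad(\{z\},\{x\}),\quad(\{x\},\{y,w\}),\quad(\{z\},\{y,w\}).
\]
The first three give $G_5$, $G_9$ and $G_6$. The last has trace $3$, contrary
to \eqref{eq-tr}.

\smallskip\noindent Case 4.4: $L=\{x,\bx,w\}$ and $R=\{y,z\}$, where $z$ has
mass $2$ and $w$ is its child in $L$. Then $z$ is the only parent of $w$. The
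rule $z\to yw$ would disconnect the sibling graph, so $z\to zw$. Each of
$x,\bx,y,z$ occurs twice in the other four rules. By connectivity, their right
sides are $xy$, $xz$, $\bx y$ and $\bx z$ in some order. We may assume that $x$
is a child of $y$.

The only possible cycles of length two are $\{z,w\}$, $\{x,y\}$ and
$\{x,\bx\}$. Since $\tr M^2=7$ and $w$ is not looped, there are one or three
looped variables. With one, all three cycles occur, and we get $G_7$. With
three, $x$ or $\bx$ is looped, so the cycles are $\{z,w\}$ and $\{x,y\}$. If
$y\to xz$, we get $G_8$. If $y\to xy$, we get
\[
x\to\bx y,\quad\bx\to\bx z,\quad y\to xy,\quad z\to zw,\quad w\to xz.
\]
Here $\ker A$ is spanned by $g=e_y-e_{\bx}$, and $H$ is the hyperplane
$f_y+f_{\bx}=f_z+f_w$. It contains $g$ but not $g^2$, contrary to (C3).

\smallskip\noindent Case 4.5: $|L|=|R|=3$. Every variable has two distinct
children and two distinct parents. Since $\tr M^2=8$, exactly four of the
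twelve arcs have no reverse. At each vertex, as many of these four arcs enter
as leave. So they form a directed cycle $1\to2\to3\to4\to1$. Call the other
two variables $5$ and $6$.

The remaining arcs form an undirected graph in which $1,2,3,4$ have one
neighbor and $5,6$ have two, a looped vertex being its own neighbor. By strong
connectivity, each component is a path that starts on the cycle and ends either
on the cycle or in a loop.

By \eqref{eq-tr}, there are exactly two nonconstant closed walks of length
three, up to rotation. Each uses edges of exactly one component, and only the
following components contribute.
\begin{itemize}
\item A {\it chord}, which is an edge between two vertices of the cycle, gives
two walks. Its ends are opposite, since no arc is repeated.
\item An {\it ear}, which is a path of length two between adjacent vertices of
the cycle, gives one walk.
\item A {\it tail}, which is a path of positive length ending in a loop, gives
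one walk.
\end{itemize}
If there is a chord, then the other two vertices of the cycle must be joined by
a path through both $5$ and $6$. Otherwise there are two ears or tails, each
containing one of $5$ and $6$, and any remaining vertices of the cycle are
looped. Two ears give $G_1$. Two tails at opposite vertices give $G_2$. Four
grammars are left, which we describe by listing the children of each variable.
\[
\begin{array}{ll|cccccc}
 & &1&2&3&4&5&6\\ \hline
\text{(i)}&\text{chord}&23&35&14&16&26&45\\
\text{(ii)}&\text{adjacent tails}&25&36&34&14&15&26\\
\text{(iii)}&\text{ear, loop, tail}&26&36&34&15&45&12\\
\text{(iv)}&\text{ear, tail, loop}&26&36&45&14&35&12
\end{array}
\]

In (i), the vector $f=(1,1,-1,-1,0,0)$ has $(M+I)f=(1,0,-1,0,1,-1)$ and
$(M+I)^2f=0$, contrary to (C1).

In (ii), the vector $f=(1,0,-1,-1,1,0)$ has $A^2f=e_3-e_6$ and $A^3f=0$,
contrary to (C1).

In (iii), the matrix $A$ maps $(0,1,1,-1,-1,0)$ to $g=(1,0,-1,0,-1,1)$, and
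$Ag=0$. So $g\in H_1$. We also have $f=e_6-e_2\in H_{-1}$, and the row vector
$\ell=(1,0,0,0,0,-1)$ satisfies $\ell M=-\ell$. But $\ell(fg)=-1$, contrary to
(C2).

In (iv), $\ker A$ is spanned by $g=e_4-e_5$, and $H$ is the hyperplane
$f_4+f_5=f_2+f_6$. It contains $g$ but not $g^2$, contrary to (C3). \qed

\medskip\noindent{\it Proof of Theorem \ref{thm-main}.}
The listed grammars are solvable by Theorem \ref{thm-suff}. The converse
follows from Lemmas \ref{lem-period} and \ref{lem-cond} and Theorem
\ref{thm-nec}.

To see that the eighteen grammars are distinct, note that two of them in the
same case and with the same $d$ have different traces, except for $G_6$ and
$G_9$. Each of these two has exactly one pair of variables with equal right
sides. This pair contains a looped variable in $G_6$ but not in $G_9$. \qed

\medskip\noindent{\it Proof of Theorem \ref{thm-moments}.}
Theorem \ref{thm-suff} shows that (c) implies (a). For the other implications,
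observe that each partial derivative of $X_i(t;e^\xi)$ with respect to $\xi$ at
$\xi=0$ is the ordinary generating function of the corresponding moment of
$D^n(x_i)/n!$.

Assume (a). Then $\Phi$ is the identity, and $A$ has integer eigenvalues by
Lemma \ref{lem-cond}. Solving \eqref{eq-eta} order by order in $\xi$ shows that
each of these derivatives is a polynomial in $s$ and $e^{\pm s}$. It has period
$2\pi\ii$, so it is a Laurent polynomial in $e^{-s}=1-t$. Hence all moments are
eventually polynomials in $n$, and (b) holds.

Assume (b). The derivatives of order at most two are then rational in $t$, so
continuation along $\gamma$ leaves them unchanged. Thus
$\eta(2\pi\ii)=\xi+O(|\xi|^3)$. By Lemma \ref{lem-cond} and Theorem
\ref{thm-nec}, $G$ is in the table. Moreover $e^{2\pi\ii A}=I$, so $A$ is
diagonalizable. This excludes $G_2$ and $G_8$, for which
$f=e_x-e_{\bx}+e_y-e_w$ satisfies $Af\ne0$ and $A^2f=0$. \qed

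\medskip\noindent{\it Proof of Corollary \ref{cor-long}.}
Rescaling preserves property (a), so only one direction needs proof. Assume (a)
and set all variables equal to $1$. Let $c_i$ be the coefficient of $G(x_i)$,
and let $c=\min_ic_i$. Then $D^n(x_i)\ge c^nn!$, so the least radius of
convergence $\rho$ of the series $X_i=\gen(x_i)$ is finite. By Pringsheim's
theorem, some $X_i$ has a pole at $\rho$.

Since all $X_j\ge1$ on $[0,\rho)$, a pole of a child at $\rho$ forces a pole of
the parent. So every $X_i$ has a pole at $\rho$, say of order $r_i\ge1$, and
$r_i+1$ is the sum of the orders of the children, counted with multiplicity.
Take $i$ with $r_i$ minimal. Then $r_i+1\ge2r_i$, so $r_i=1$, and $x_i$ has
exactly two children, both with simple poles. By strong connectivity, the same
holds for every variable.

Write $X_i\sim k_i/(\rho-t)$ with $k_i>0$. The rule $x_i\to c_ix_jx_l$ gives
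$k_i=c_ik_jk_l$. Hence the variables $x_i/k_i$ obey a binary grammar, and
Theorem \ref{thm-moments} applies. \qed

\medskip
We close with two questions that our arguments leave open. The first is to
extend Corollary \ref{cor-long} to grammars with rules of degree one, such as
Dumont's grammar $x\to xy$, $y\to x$ for the Andr\'e polynomials. Poles of
higher order then occur, and the five eigenvalues in (C1) no longer suffice.
The second is whether Table \ref{table} remains complete if arbitrary
Liouvillian functions are admitted as closed forms. Lemma \ref{lem-period}
does not cover, for example, quotients with a logarithm in the denominator.

\end{document}
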